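\documentclass[fontsize=12pt,parskip=half,numbers=noenddot]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[super,comma]{natbib}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{center}
{\Large\bfseries A Short Proof of Family-Wise Error Control\\ for RMST-Based Multiple Contrast Tests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
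\end{center}

\hrule

\paragraph{Abstract}
The restricted mean survival time (RMST) allows groups to be compared even if their hazards are not proportional. For factorial designs, Munko, Ditzhaus, Dobler and Genuneit introduced multiple tests for RMST contrasts in which a groupwise bootstrap selects a common local level. By their main theorem, the limiting family-wise error rate is at most the nominal level, with equality under the global null hypothesis, however slowly the number of bootstrap samples grows. This note gives a simpler proof under the same assumptions. The procedure amounts to two successive rankings, and one second-moment estimate handles both. Neither the critical values nor the local level have to be shown to converge. The required limit theorems for the original and the bootstrap samples, with ties allowed, are obtained from one elementary argument. No functional limit theorem and no martingale theory is used.

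\textit{Keywords:} Bootstrap; Exchangeability; Family-wise error rate; Ranks; Restricted mean survival time.\\

\hrule

\section{Introduction}

When survival curves cross, a hazard ratio is hard to interpret, whereas the expected survival time up to a fixed horizon, the RMST, keeps its meaning. Munko et al.\cite{MDDG} developed simultaneous tests for linear hypotheses about the RMSTs of several groups. Their local Wald-type statistics may have different degrees of freedom. Following B\"uhlmann,\cite{Buhlmann} they therefore compare each statistic with its own bootstrap quantile and tune the common level of these quantiles on the same bootstrap samples. Sattler et al.\cite{SPM} later used this calibration for other quadratic forms.

The main result of Munko et al., Theorem~6 in the arXiv version, is the asymptotic control of the family-wise error rate. Its proof shows that the random critical values converge. This takes four lemmas: a uniform inversion lemma for distribution functions, a multivariate P\'olya theorem proved by bracketing, uniform convergence of the bootstrap quantiles, and convergence of the local level. The proof further relies on limit theorems of Ditzhaus et al.\cite{DYX} for the RMST, on a functional limit theorem of Dobler and Pauly\cite{DP} for the bootstrapped Kaplan--Meier process, and on the bootstrap theorem for Donsker classes.

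The calibration has a longer history. It is a Monte Carlo version of the balanced confidence sets of Beran,\cite{Beran} which Romano and Wolf\cite{RW} developed into a theory of multiple testing, and it is a minimum $p$-value method in the sense of Westfall and Young.\cite{WY} The idea of transforming each statistic by its bootstrap distribution function, and the maximum once more, is Beran's. The exact equivalence of the quantile and $p$-value forms is essentially Proposition~1 of Munko et al., who do not use it for their theorem. It is also given by Shu and Zhu,\cite{SZ} who obtain the asymptotic level of a global test for high-dimensional means from approximations that are uniform over all rectangles.

Our aim is a proof that needs neither convergence of quantiles nor uniform approximation of bootstrap distributions. Although ranking destroys the conditional independence of the bootstrap replicates, it preserves their exchangeability. This is enough for the second-moment argument of Hoeffding,\cite{Hoeffding} which can hence be applied twice in a row. Its input is the joint convergence of the statistic and three replicates, a form of bootstrap consistency studied by B\"ucher and Kojadinovic.\cite{BK} We prove this input as well. Here the ideas are classical: Duhamel's identity,\cite{GJ} the orthogonality behind the martingale proofs of Gill\cite{Gill} and Akritas,\cite{Akritas} and the treatment of the bootstrap as sampling from a convergent sequence of laws.\cite{BF} Since the RMST is a single number, they reduce to a direct calculation. Apart from basic facts on weak convergence and Stieltjes integrals, we quote only the Lindeberg and Glivenko--Cantelli theorems and the Dvoretzky--Kiefer--Wolfowitz inequality.

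Section~\ref{sec:setting} describes the model and states the joint convergence. Section~\ref{sec:multiple} contains the multiple test, the main theorem and the rank form of the test. Section~\ref{sec:discussion} comments on the scope of the argument. All proofs are in Appendix~\ref{sec:proofs}.

\section{Statistical Setting}\label{sec:setting}

The model, the assumptions and the statistics are those of Munko et al.\cite{MDDG}

\subsection{Survival Model and Estimators}

For $i\in\{1,\dots,k\}$ and $j\in\{1,\dots,n_i\}$, let $T_{ij}$ and $C_{ij}$ be mutually independent survival and censoring times. Their survival functions $S_i$ and $G_i$ may have jumps. One observes $X_{ij}:=\min\{T_{ij},C_{ij}\}$ and $\delta_{ij}:=\I\{T_{ij}\le C_{ij}\}$. With $n:=n_1+\dots+n_k\to\infty$ and a fixed $\tau>0$, we assume for all $i$ that
\begin{align}\label{eq:ass}
n_i/n\to\kappa_i\in(0,1),\qquad P(X_{i1}\ge\tau)>0,\qquad P(T_{i1}<\tau)>0 .
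\end{align}
The parameter is the vector $\bmu$ of the RMSTs $\mu_i:=\int_0^\tau S_i(t)\dd t$.

It is convenient to write all quantities as functions of the law $Q$ of a pair $(X,\delta)$. Let $f_-$ denote the left limit of a function $f$, let $\Delta f:=f-f_-$ and $0/0:=0$, and set
\begin{gather*}
y(t):=Q(X\ge t),\qquad \nu(t):=Q(X\le t,\ \delta=1),\qquad A(t):=\int_{[0,t]}\frac{\mathrm{d}\nu}{y},\\
S(t):=\prod_{[0,t]}(1-\mathrm{d}A),\qquad r(t):=\int_t^\tau S(u)\dd u,\\
\mu(Q):=r(0),\qquad v(Q):=\int_{[0,\tau)}\frac{r^2}{y\,(y-\Delta\nu)}\dd\nu .
\end{gather*}
The product integral $S$ is the solution of $\mathrm{d}S=-S_-\dd A$ with $S(0-)=1$. An index or a tilde on $Q$ is passed on to $y,\nu,A,S$ and $r$.

For the law $Q_i$ of $(X_{i1},\delta_{i1})$, we have $y_i=S_{i-}G_{i-}$ and $\mathrm{d}\nu_i=-G_{i-}\dd S_i$. Its product integral on $[0,\tau)$ is therefore indeed $S_i$, and $\mu(Q_i)=\mu_i$. For the empirical law $\wh Q_i$ of the $i$th sample, the product integral is the Kaplan--Meier estimator. The usual RMST estimator and its Greenwood-type covariance estimator are thus
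\[
\wh\bmu:=\big(\mu(\wh Q_1),\dots,\mu(\wh Q_k)\big)',\qquad
\wh\bSigma:=\operatorname{diag}\Big(\frac{n}{n_1}v(\wh Q_1),\dots,\frac{n}{n_k}v(\wh Q_k)\Big).
\]
We also put $\bSigma:=\operatorname{diag}\big(v(Q_1)/\kappa_1,\dots,v(Q_k)/\kappa_k\big)$.

\subsection{Wald-Type Statistics and their Groupwise Bootstrap}

Let $\bH_1,\dots,\bH_L$ be non-zero matrices with $k$ columns. They need not be contrast matrices, and any linear dependence among their rows is allowed. The local hypothesis $\mathcal H_{0,\ell}:\bH_\ell\bmu=\bc_\ell$ is tested with
\[
W_n(\bH_\ell,\bc_\ell):=n(\bH_\ell\wh\bmu-\bc_\ell)'(\bH_\ell\wh\bSigma\bH_\ell')^+(\bH_\ell\wh\bmu-\bc_\ell),
\]
where $^+$ is the Moore--Penrose inverse. A groupwise bootstrap sample consists of $n_i$ draws from $\wh Q_i$ for each $i$, all independent given the data. Conditionally independent repetitions $b=1,2,\dots$ yield estimators $\wh\bmu^{*b}$ and $\wh\bSigma^{*b}$. Define $\mathbf w=(w_1,\dots,w_L)'$ by $w_\ell(\bz,\bD):=(\bH_\ell\bz)'(\bH_\ell\bD\bH_\ell')^+\bH_\ell\bz$, and let
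\[
\bW_n^0:=\mathbf w\big(\sqrt n(\wh\bmu-\bmu),\wh\bSigma\big),\qquad
\bW_n^b:=\mathbf w\big(\sqrt n(\wh\bmu^{*b}-\wh\bmu),\wh\bSigma^{*b}\big),\quad b\ge1 .
\]
The components $W_{n,\ell}^b$, $b\geq 1$, are the bootstrap statistics, and $W^0_{n,\ell}=W_n(\bH_\ell,\bc_\ell)$ if $\mathcal H_{0,\ell}$ is true.

\begin{theorem}\label{thm:joint}
Under (\ref{eq:ass}), $(\bW_n^0,\bW_n^1,\bW_n^2,\bW_n^3)$ converges in distribution to four independent copies of $\bW:=\mathbf w(\mathbf Z,\bSigma)$, where $\mathbf Z\sim\mathcal N_k(\mathbf 0,\bSigma)$. The matrix $\bSigma$ is positive definite, and the component $W_\ell$ has the $\chi^2_{\operatorname{rank}(\bH_\ell)}$ distribution.
\end{theorem}

\section{Multiple Tests}\label{sec:multiple}

Fix $\alpha\in(0,1)$ and take $B$ bootstrap samples. For $\beta\in\{0,\frac1B,\dots,\frac{B-1}B\}$, the empirical quantile $q^*_{\ell,1-\beta}$ is the $B(1-\beta)$-th smallest of $W^1_{n,\ell},\dots,W^B_{n,\ell}$. The local level $\beta_n(\alpha)$ is the largest $\beta$ in this grid for which
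\[
\mathrm{FWER}_n^*(\beta):=\frac1B\sum_{b=1}^B\I\big\{\exists\,\ell:\ W^b_{n,\ell}>q^*_{\ell,1-\beta}\big\}\le\alpha .
\]
It exists because $\mathrm{FWER}_n^*(0)=0$. The test rejects $\mathcal H_{0,\ell}$ if $W_n(\bH_\ell,\bc_\ell)>q^*_{\ell,1-\beta_n(\alpha)}$. The main theorem of Munko et al.\cite{MDDG} reads as follows.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:ass}) and $B=B(n)\to\infty$. If $\mathcal H_{0,\ell}$ is true for all $\ell\in\T\subset\{1,\dots,L\}$, then
\[
\lim_{n\to\infty}P\Big(\exists\,\ell\in\T:\ W_n(\bH_\ell,\bc_\ell)>q^*_{\ell,1-\beta_n(\alpha)}\Big)
\]
exists and is at most $\alpha$. For $\T=\{1,\dots,L\}$, it equals $\alpha$.
\end{theorem}

\paragraph{Rank form of the test}
We may suppose that $\T\neq\emptyset$. First rank within each component, and then rank the maximal ranks:
\begin{gather*}
R^a_\ell:=\frac1B\sum_{b=1}^B\I\{W^b_{n,\ell}<W^a_{n,\ell}\},\quad a\in\{0,\dots,B\},\\
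R^b:=\max_{1\le\ell\le L}R^b_\ell,\qquad R^0_\T:=\max_{\ell\in\T}R^0_\ell,\qquad
\rho_n:=\frac1B\sum_{b=1}^B\I\{R^b<R^0_\T\}.
\end{gather*}
This removes the quantiles and the local level from the problem, whether or not there are ties.

\begin{proposition}\label{prop:rank}
At least one of the true hypotheses $\mathcal H_{0,\ell}$, $\ell\in\T$, is rejected if and only if $\rho_n\ge1-\alpha$.
\end{proposition}

Both rankings are averages over exchangeable variables. Lemma~\ref{lem:rank} in the appendix replaces each of them by a fixed distribution function, and Theorem~\ref{thm:main} follows from the probability integral transform.

\section{Discussion}\label{sec:discussion}

The four lemmas on critical values in the original proof are replaced by Proposition~\ref{prop:rank} and Lemma~\ref{lem:rank}, each proved in a few lines. A reader who takes Theorem~\ref{thm:joint} as known needs only Sections~\ref{ssec:prop} and~\ref{ssec:main}. Section~\ref{ssec:joint} proves the survival asymptotics that the original proof takes from the literature. It covers the original and the bootstrap sample at once, because discrete laws require no separate treatment.

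The survival model enters the proof of Theorem~\ref{thm:main} only through Theorem~\ref{thm:joint}. That proof therefore applies to any resampling scheme with exchangeable replicates for which the conclusion of Theorem~\ref{thm:joint} holds. It gives no rate of convergence, and it keeps $L$ fixed, as do Munko et al.; Shu and Zhu\cite{SZ} allow the number of statistics to grow in their model. The separate results of Munko et al.\ on permutation tests and on the consistency of the wild bootstrap are not treated here.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{ssec:joint}

Functions, integrals without limits and the supremum norm $\|\cdot\|$ refer to $[0,\tau)$. If a law $Q$ has $y(\tau)>0$, then $y-\Delta\nu\ge y(\tau)$ and $A\le1/y(\tau)$, so that $\Delta A<1$ and $S>0$. For two such laws, the quotient rule gives $\mathrm{d}(\wt S/S)=-(\wt S_-/S)\dd(\wt A-A)$. This is Duhamel's identity
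\begin{align}\label{eq:duhamel}
\wt S(t)-S(t)=-S(t)\int_{[0,t]}\frac{\wt S_-}{S}\dd(\wt A-A),\qquad t<\tau .
\end{align}

Fix a group $i$. In the next two lemmas, $Q=Q^{(m)}$, $m\to\infty$, is a sequence of non-random laws whose index is suppressed. We write $Q\to Q_i$ if $y\to y_i$ and $\nu\to\nu_i$ uniformly on $[0,\tau]$. In that case we may suppose that $y(\tau)\ge y_i(\tau)/2>0$.

\begin{lemma}\label{lem:cont}
If $Q\to Q_i$, then $\|S-S_i\|\to0$ and $v(Q)\to v(Q_i)\in(0,\infty)$.
\end{lemma}

\begin{proof}
For $f,g$ of bounded variation, with $g$ right-continuous and $g(0-)=0$, we have
\begin{align}\label{eq:bv}
\Big|\int_{[0,t]}f\dd g\Big|\le2\big(\|f\|+\mathrm{TV}(f)\big)\|g\|,
\end{align}
where $\mathrm{TV}$ is the total variation. (Split $f$ into monotone parts and integrate over their level sets, which are intervals.) Hence, if $f$ converges uniformly to a function $f_i$ of bounded variation, then
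\begin{align}\label{eq:split}
\int_{[0,t]}f\dd\nu-\int_{[0,t]}f_i\dd\nu_i=\int_{[0,t]}(f-f_i)\dd\nu+\int_{[0,t]}f_i\dd(\nu-\nu_i)\to0
\end{align}
uniformly in $t<\tau$. The choice $f=1/y$ gives $\|A-A_i\|\to0$. The function $S_-/S_i$ is a product of two monotone functions bounded by $1$ and $1/y_i(\tau)$, so its variation stays bounded. Thus (\ref{eq:duhamel}) for the pair $(Q_i,Q)$ and (\ref{eq:bv}) give $\|S-S_i\|\to0$. Now (\ref{eq:split}) applies to $f=r^2/\{y(y-\Delta\nu)\}$ and gives $v(Q)\to v(Q_i)$. The limiting integrand is positive and bounded, and $\nu_i(\tau-)\ge P(T_{i1}<\tau)P(C_{i1}\ge\tau)>0$. So $0<v(Q_i)<\infty$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $Q\to Q_i$, and let $\wt Q$ be the empirical law of $m$ independent pairs $(X_j,\delta_j)$ with law $Q$. Then
\[
v(\wt Q)\xrightarrow{P}v(Q_i)\qquad\text{and}\qquad\sqrt m\,\big(\mu(\wt Q)-\mu(Q)\big)\xrightarrow{d}\mathcal N\big(0,v(Q_i)\big).
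\]
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality,\cite{DKW} the supremum distance between any distribution function and its empirical version from $m$ independent draws exceeds $\varepsilon$ with probability at most $C\exp(-2m\varepsilon^2)$, where $C$ is universal. Applied to $X$ and to the variable that equals $X$ if $\delta=1$ and $\tau+1$ otherwise, it shows that $\wt Q\to Q_i$ in probability. Lemma~\ref{lem:cont} then gives the first claim and $\|\wt S-S_i\|\xrightarrow{P}0$.

Put $N_j(x):=\delta_j\I\{X_j\le x\}$ and $\mathrm{d}M_j(x):=\mathrm{d}N_j(x)-\I\{X_j\ge x\}\dd A(x)$. This signed measure is carried by $[0,X_j]$ and has total variation at most $1+1/y(\tau)$. Since $\mathrm{d}\nu=y\dd A$,
\begin{align}\label{eq:centred}
\E\int f\dd M_j=0
\end{align}
for every bounded $f$ that is non-random or depends only on the pairs other than the $j$th. Moreover, $m^{-1}\sum_j\mathrm{d}M_j=\wt y\dd(\wt A-A)$. On the event $\{\wt y(\tau)>0\}$, integration of (\ref{eq:duhamel}) over $t$ therefore yields
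\[
\sqrt m\,\big(\mu(\wt Q)-\mu(Q)\big)=-\frac1{\sqrt m}\sum_{j=1}^m\int\wt h\dd M_j,\qquad \wt h:=\frac{r\,\wt S_-}{S\,\wt y}.
\]
Set $\wt h:=0$ where $\wt y=0$, and let $h:=rS_-/(Sy)=r/(y-\Delta\nu)$. As $r/S\le\tau$, we have $\|\wt h-h\|\xrightarrow{P}0$. Let $e$ be $\wt h-h$ truncated pointwise at $\pm1$. With probability tending to one,
\begin{align}\label{eq:decomp}
\sqrt m\,\big(\mu(\wt Q)-\mu(Q)\big)=-\frac1{\sqrt m}\sum_{j=1}^m(\eta_j+\xi_j),\qquad\eta_j:=\int h\dd M_j,\quad\xi_j:=\int e\dd M_j .
\end{align}

The $\xi_j$ are orthogonal. Indeed,
\[
\xi_1\xi_2=\int e(x)\Big(\int_{[0,x]}e\dd M_2\Big)\dd M_1(x)+\int e(x)\Big(\int_{[0,x)}e\dd M_1\Big)\dd M_2(x).
\]
The first term involves $e$ only on $[0,X_1]$. There, $\wt y$ and $\wt S_-$, and hence $e$, are unchanged if they are computed with $(\tau,0)$ in place of $(X_1,\delta_1)$. So this term has mean zero by (\ref{eq:centred}). The same argument with the second pair applies to the second term. By symmetry and bounded convergence,
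\[
\E\Big(\frac1{\sqrt m}\sum_{j=1}^m\xi_j\Big)^2=\E\,\xi_1^2\le\big(1+1/y(\tau)\big)^2\,\E\|e\|^2\to0 .
\]

The $\eta_j$ are i.i.d., centred, and bounded uniformly in $m$. Let $a(x):=\int_{[0,x]}h\dd A$. Expanding the square and using $\mathrm{d}(a^2)=(a+a_-)h\dd A$ and $\Delta a=h\,\Delta A$, we find
\[
\eta_1^2=\int h^2(1-\Delta A)\dd N_1-\int(a+a_-)h\dd M_1 .
\]
By (\ref{eq:centred}) and Lemma~\ref{lem:cont}, $\E\,\eta_1^2=\int h^2(1-\Delta A)\dd\nu=v(Q)\to v(Q_i)>0$. The second claim now follows from (\ref{eq:decomp}) and Lindeberg's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
By Lemma~\ref{lem:cont}, $\bSigma$ is positive definite. For positive definite $\bD$, the value $w_\ell(\bz,\bD)$ is the squared length of the orthogonal projection of $\bD^{-1/2}\bz$ onto the column space of $\bD^{1/2}\bH_\ell'$. This gives the law of $W_\ell$. It also shows that the rows of $\bH_\ell$ may be reduced to a basis of their span. The Moore--Penrose inverse then becomes an ordinary inverse, so $\mathbf w$ is continuous at every point $(\bz,\bSigma)$.

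We may take the samples to be initial segments of infinite i.i.d.\ sequences. Then $\wh Q_i\to Q_i$ almost surely by the Glivenko--Cantelli theorem. Apply Lemma~\ref{lem:clt} with $m=n_i$, first to $Q=Q_i$ and then, given the data, to $Q=\wh Q_i$. Independence of the groups, Slutsky's lemma and the continuity of $\mathbf w$ show that $\bW_n^0\xrightarrow{d}\bW$ and that the conditional law of $\bW_n^1$ converges almost surely to the law of $\bW$. Let $\varphi_n^*$ and $\varphi$ be the characteristic functions of these last two laws. By conditional independence and dominated convergence, for all $\mathbf t_0,\dots,\mathbf t_3\in\R^L$,
\[
\E\exp\Big(\mathrm{i}\sum_{b=0}^3\mathbf t_b'\bW_n^b\Big)=\E\Big[\exp(\mathrm{i}\,\mathbf t_0'\bW_n^0)\prod_{b=1}^3\varphi_n^*(\mathbf t_b)\Big]\to\prod_{b=0}^3\varphi(\mathbf t_b).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{ssec:prop}

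\begin{proof}[Proof of Proposition~\ref{prop:rank}]
A number exceeds the $s$th smallest entry of a list if and only if at least $s$ entries lie strictly below it. Thus $W^a_{n,\ell}>q^*_{\ell,1-\beta}$ is equivalent to $R^a_\ell\ge1-\beta$, and
\[
\mathrm{FWER}_n^*(\beta)=\frac1B\sum_{b=1}^B\I\{R^b\ge1-\beta\}.
\]
This function is non-decreasing, and the formula extends it to $\beta=1$ with value $1>\alpha$. Since $1-R^0_\T\in\{0,\frac1B,\dots,1\}$, a hypothesis with index in $\T$ is rejected if and only if
\[
1-R^0_\T\le\beta_n(\alpha)\iff\mathrm{FWER}_n^*(1-R^0_\T)\le\alpha\iff1-\rho_n\le\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:main}

\begin{lemma}\label{lem:rank}
Let $B=B(n)\to\infty$, and let $V_n^0,\dots,V_n^B$ be real random variables whose joint law is invariant under permutations of $V_n^1,\dots,V_n^B$. Suppose that $(V_n^0,V_n^1,V_n^2)\xrightarrow{d}(V^0,V^1,V^2)$, where the limits are independent and $V^1,V^2$ have a continuous distribution function $F$. Then
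\[
\frac1B\sum_{b=1}^B\I\{V_n^b<V_n^0\}-F(V_n^0)\xrightarrow{P}0 .
\]
\end{lemma}

\begin{proof}
Let $g(s,t):=\I\{t<s\}-F(s)$. Since $|g|\le1$, the invariance gives
\[
\E\Big(\frac1B\sum_{b=1}^Bg(V_n^0,V_n^b)\Big)^2\le\frac1B+\big|\E[g(V_n^0,V_n^1)\,g(V_n^0,V_n^2)]\big| .
\]
The function $g$ is continuous off the diagonal, and $P(V^0=V^1)=P(V^0=V^2)=0$. So the last expectation tends to $\E[g(V^0,V^1)g(V^0,V^2)]$. This is zero because, given $V^0$, the two factors are independent and centred.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_\ell$ be the distribution function of $W_\ell$, and put
\[
U_\T:=\max_{\ell\in\T}F_\ell(W_\ell)\ \le\ U:=\max_{1\le\ell\le L}F_\ell(W_\ell).
\]
As maxima of finitely many uniform variables, $U_\T$ and $U$ have no atoms. In particular, the distribution function $K$ of $U$ is continuous. It is also strictly increasing on $[0,1]$, because $U$ is a continuous function of $\mathbf Z$ with range $[0,1)$ and $\mathbf Z$ has a positive density. Hence $K(U)$ is uniform on $[0,1]$, and $K(U_\T)$ has no atoms.

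Permuting $\bW_n^1,\dots,\bW_n^B$ does not change the law of $(\bW_n^0,\dots,\bW_n^B)$. For $a\in\{0,1,2\}$, Theorem~\ref{thm:joint} therefore allows us to apply Lemma~\ref{lem:rank} to $W^a_{n,\ell}$ and the $B$ or $B-1$ variables $W^b_{n,\ell}$, $b\in\{1,\dots,B\}\setminus\{a\}$. This gives $R^a_\ell-F_\ell(W^a_{n,\ell})\xrightarrow{P}0$ for each $\ell$. By Theorem~\ref{thm:joint} again, $(R^0_\T,R^1,R^2)$ converges in distribution to three independent variables with the laws of $U_\T$, $U$ and $U$.

The same permutations fix $R^0_\T$ and permute $R^1,\dots,R^B$. So Lemma~\ref{lem:rank} applies a second time and yields
\[
\rho_n=K(R^0_\T)+o_P(1)\xrightarrow{d}K(U_\T).
\]
By Proposition~\ref{prop:rank}, the probability in Theorem~\ref{thm:main} is
\[
P(\rho_n\ge1-\alpha)\to P\big(K(U_\T)\ge1-\alpha\big)\le P\big(K(U)\ge1-\alpha\big)=\alpha .
\]
If $\T=\{1,\dots,L\}$, then $U_\T=U$ and equality holds.
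\end{proof}

\end{document}
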